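# A Short Proof of the Consistent Range of Fairness Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the closed-form solution to consistent range approximation (CRA), due to Zhu, Galhotra, Sabri and Salimi. Their formulas bound the unfairness of a classifier on a target population from biased data and varying amounts of external statistics. We obtain all five formulas from one averaging step, and prove them tight under the assumed conditional independence by adding unselected copies of existing records. We also show by example which readings of the original statements cannot hold, and prove a corrected form of the accompanying graphical criterion for unfairness.

## 1 Introduction

A predictive model is usually audited on the records that happened to be collected, and then applied to everyone. Under **selection bias** these two populations differ, so passing the audit is no guarantee of fairness.

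**Example 1.1.** A lender holds records of two groups, $s_1$ and $s_0$. The chance of being recorded depends only on group, county and age. Table 1 gives a model's acceptance rates on these records.

| Group | North, young | North, old | South, young | South, old |
|---|---|---|---|---|
| $s_1$ | 0.6 | **0.8** | 0.4 | **0.5** |
| $s_0$ | **0.5** | 0.6 | **0.3** | 0.4 |

*Table 1: Acceptance rates. The bold cells are the worst case within each county.*

Selection changes the sizes of the cells but leaves their rates intact. Hence the true gap between the groups is at most $0.8-0.3=0.5$. If a census says that half of each group lives in each county, the gap is at most $(0.8+0.5)/2-(0.5+0.3)/2=0.25$. This cannot be improved, because almost everyone could be an unrecorded member of a bold cell.

Zhu et al. [1] formalized this task as **consistent range approximation**. Their main result is its closed-form solution, given in Section 3.1 of [1] as five propositions with five derivations. They prove that their upper bounds are valid, and assert without proof that these equal the worst case over all possible repairs of the data.

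We show that the two observations in Example 1.1 are a complete proof. The first is the usual averaging argument [1, 2]. Applied inside each block whose size is known, it covers every level of external data at once, and removes the Fréchet inequality step used in [1] for partial data. The second replaces the optimization over repairs by one explicit mixture **(Section 3)**. Separately, we prove the graphical criterion of [1] as a statement about diagrams, and show that it fails for individual distributions **(Section 4)**.

Section 2 fixes the setting, and Section 5 discusses earlier work.

## 2 Preliminaries and Background

A record consists of features $\boldsymbol X$ and a binary label $Y$. A classifier is a function $h=h(\boldsymbol X)\in\{0,1\}$. The protected attribute $S\in\boldsymbol X$ takes values $s_0,s_1$. The admissible attributes form a set $\boldsymbol A\subseteq\boldsymbol X\cup\{Y\}$ with $S\notin\boldsymbol A$.

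**Algorithmic fairness.** The *gaps* of $h$ on a distribution $P$ are

$$d_P(\boldsymbol a)=P(h=1\mid s_1,\boldsymbol a)-P(h=1\mid s_0,\boldsymbol a).$$

Conditional statistical parity means that all gaps vanish. The *fairness query* is $\operatorname{avg}_{\boldsymbol a}|d_P(\boldsymbol a)|$, the uniform average over the values of $\boldsymbol A$. The normalizing constant plays no role below.

Following [1], we assume that the target population has nonnegative gaps, and use the signed form

$$F(P)=\operatorname{avg}_{\boldsymbol a}d_P(\boldsymbol a).$$

Proposition 3.4 removes this convention.

### 2.1 Background on Selection Bias

The variable $C\in\{0,1\}$ indicates whether a record is collected. The *target distribution* $\Omega$ is the law of $(\boldsymbol X,Y,C)$. The *biased distribution* $\Delta$ is the law of $(\boldsymbol X,Y)$ given $C=1$. As in [1], sampling error is ignored.

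A *causal diagram* $G$ is a directed acyclic graph on $\boldsymbol X\cup\{Y\}$. A *data collection diagram* $\mathcal G$ adds $C$ as a childless node with parents $\mathrm{Pa}(C)$. A distribution is *compatible* with a diagram if it is a product of factors $P(V\mid\mathrm{Pa}(V))$, one for each node. In that case $d$-separation implies conditional independence. It is *faithful* if the converse also holds.

Section 3 needs only a set $\boldsymbol U\subseteq\boldsymbol X\cup\{Y\}$ such that, under $\Omega$,

$$\boldsymbol X\perp\!\!\!\perp C\mid T,\qquad\text{where }T=(S,\boldsymbol A,\boldsymbol U).\tag{1}$$

For instance, $\boldsymbol U=\mathrm{Pa}(C)$ works. As the formulas of [1] require, $T$ has finitely many possible values, each of positive probability under $\Delta$, and every pair $(s,\boldsymbol a)$ occurs. The other features may be continuous.

External data give the law of a subset $\boldsymbol U'\subseteq\boldsymbol U$ conditional on $(S,\boldsymbol A)$. The subset may be empty. Table 2 names three nested partitions of the records, where values are identified with events.

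| Symbol | Meaning |
|---|---|
| $g$ | a *group*: a value of $(S,\boldsymbol A)$ |
| $b$ | a *block*: a value of $(S,\boldsymbol A,\boldsymbol U')$ |
| $t$ | a *cell*: a value of $T$ |
| $q(t)$ | $\Delta(h=1\mid t)$, known from the biased data |
| $m(b)$ | $\Omega(b\mid g)$ for $b\subseteq g$, known from the external data |

*Table 2: Notation.*

## 3 Fairness Queries Under Selection Bias

### 3.1 Consistent Range Approximation

A repair is a population that could have produced what we know.

**Definition 3.1 (Possible repairs).** A *repair* is a law $P$ of $(\boldsymbol X,Y,C)$ with $P(C=1)>0$ such that:

- **(R1)** the law of $(\boldsymbol X,Y)$ given $C=1$ is $\Delta$;
- **(R2)** the independence (1) holds under $P$;
- **(R3)** $P(b\mid g)=m(b)$ whenever $b\subseteq g$.

The consistent lower and upper bounds, CLB and CUB, are the infimum and supremum of $F(P)$ over repairs.

The target $\Omega$ is itself a repair. Section 3.2 treats repairs that must be finite tables or obey further constraints from $\mathcal G$. Define

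$$r^+(g)=\sum_{b\subseteq g}m(b)\max_{t\subseteq b}q(t),\qquad r^-(g)=\sum_{b\subseteq g}m(b)\min_{t\subseteq b}q(t),$$

and put $R(\boldsymbol a)=r^+(s_1,\boldsymbol a)-r^-(s_0,\boldsymbol a)$.

**Theorem 3.2 (Closed form for CRA).** *For every $\boldsymbol U$ satisfying (1) and every $\boldsymbol U'\subseteq\boldsymbol U$,*

$$0\le F(\Omega)\le\mathrm{CUB}=\operatorname{avg}_{\boldsymbol a}R(\boldsymbol a).$$

*If $\boldsymbol U'=\boldsymbol U$, then $\mathrm{CLB}=F(\Omega)=\mathrm{CUB}$.*

*Proof.* **The bound.** Let $P$ be a repair. By (R2) and (R1), $P(h=1\mid t)=P(h=1\mid t,C=1)=q(t)$. So $P(h=1\mid b)$ is a weighted average of the numbers $q(t)$ with $t\subseteq b$, and lies between the least and the greatest of them. Weighting the blocks by (R3) gives

$$r^-(g)\le P(h=1\mid g)\le r^+(g).\tag{2}$$

Thus $d_P(\boldsymbol a)\le R(\boldsymbol a)$. If $\boldsymbol U'=\boldsymbol U$, each block is one cell, so equality holds for every repair.

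**Tightness.** In each block $b$, pick a cell $t_b$ that maximizes $q$ if $S=s_1$ there, and minimizes $q$ otherwise. Let $\Omega^*$ draw a block $b$ with probability $\Omega(b)$, draw $(\boldsymbol X,Y)$ from $\Omega(\cdot\mid t_b)$, and set $C=0$. Its gaps are $R(\boldsymbol a)$. For $0<\varepsilon<1$, the mixture

$$P_\varepsilon=\varepsilon\,\Omega+(1-\varepsilon)\,\Omega^*$$

is a repair:

- (R1) holds because the added records are never selected.
- (R2) holds because, in both components, $\boldsymbol X$ has law $\Omega(\cdot\mid t)$ given $T=t$ and $C$.
- (R3) holds because both components have the same block probabilities.

The last fact also gives $d_{P_\varepsilon}=\varepsilon d_\Omega+(1-\varepsilon)R$. Let $\varepsilon\to0$. ∎

Since $R\ge d_\Omega\ge0$, the repairs $P_\varepsilon$ obey the sign convention too. We now read off the five formulas of [1].

#### 3.1.1 Without External Data

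Take $\boldsymbol U'=\emptyset$. Each group is a single block, so

$$\mathrm{CUB}=\operatorname{avg}_{\boldsymbol a}\Big(\max_{\boldsymbol u}q(s_1,\boldsymbol a,\boldsymbol u)-\min_{\boldsymbol u}q(s_0,\boldsymbol a,\boldsymbol u)\Big).\tag{3}$$

If $\boldsymbol X\perp\!\!\!\perp C\mid S,\boldsymbol A$, we may also take $\boldsymbol U=\emptyset$. This gives $\mathrm{CLB}=F(\Omega)=F(\Delta)=\mathrm{CUB}$.

#### 3.1.2 With External Data

For $\boldsymbol U'\subsetneq\boldsymbol U$, Theorem 3.2 is the bound of [1] for partial external data. For $\boldsymbol U'=\boldsymbol U$, it is their exact formula

$$F(\Omega)=\operatorname{avg}_{\boldsymbol a}\Big(\sum_{\boldsymbol u}q(s_1,\boldsymbol a,\boldsymbol u)\,\Omega(\boldsymbol u\mid s_1,\boldsymbol a)-\sum_{\boldsymbol u}q(s_0,\boldsymbol a,\boldsymbol u)\,\Omega(\boldsymbol u\mid s_0,\boldsymbol a)\Big).\tag{4}$$

Their last formula assumes that only $\Omega(s,\boldsymbol u)$ is known and that $\boldsymbol A\cap\mathrm{Pa}(C)=\emptyset$. Take $\boldsymbol U=\mathrm{Pa}(C)$, as their proof does, or any $\boldsymbol U$ satisfying both (1) and $\boldsymbol A\perp\!\!\!\perp C\mid S,\boldsymbol U$. Then

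$$\Omega(s,\boldsymbol a,\boldsymbol u)=\Delta(\boldsymbol a\mid s,\boldsymbol u)\,\Omega(s,\boldsymbol u).\tag{5}$$

Normalizing (5) over $\boldsymbol u$ gives the weights in (4), which are the weights $w$ of [1]. Every repair with this extra independence and this marginal also satisfies (5). Over those repairs, $\mathrm{CLB}=F(\Omega)=\mathrm{CUB}$.

This completes the proof of all five formulas.

### 3.2 Scope of the Results

**Finite tables.** In [1], a repair is a table strictly containing the biased table. Suppose $\Omega$ is the empirical law of a table with $n$ rows. Then $\Omega^*$ has rational probabilities, so it is the empirical law of a table with some number $N$ of unselected rows. Appending $k$ copies of the second table to the first realizes $P_\varepsilon$ with $\varepsilon=n/(n+kN)$.

The maximum defining CUB in [1] must be read as a supremum. In Example 1.1 every repair retains all eight cells, so neither bound is attained.

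**Further constraints from the diagram.** Requiring repairs to be compatible with all of $\mathcal G$ only shrinks the set of repairs, which still contains $\Omega$. The upper bounds and the exact formulas therefore hold for every diagram.

Tightness also survives when $G$ is complete and every variable in $T$ is a parent of $C$. Indeed, a complete $G$ imposes no constraint, and $P_\varepsilon(C=1\mid\boldsymbol x,y)$ is $\Omega(C=1\mid\boldsymbol x,y)$ times a function of $T$.

The following examples show that two broader readings of [1] are false.

**Example 3.3.**

(a) *Tightness can fail if every constraint of an arbitrary diagram is imposed.* Take $Y\leftarrow Z\to C$ with $Z$ binary and $S$ isolated. Let $h=Z$, $\boldsymbol A=\emptyset$ and $\boldsymbol U=\{Z\}$. Every compatible distribution has $F=0$, while the right side of (3) is $1$.

(b) *Equation (5) cannot be used for every $\boldsymbol U$ satisfying (1).* Let the features $S,A,Z$ be independent fair bits, with $s_1=1$. Let $\Omega(Y=1\mid\boldsymbol X)=1/4+AZ/2$, and select with probability $1/8+Y/2$. Take $h=SZ$, $\boldsymbol A=\{A\}$ and $\boldsymbol U=\{Z\}$. Then (1) holds, $A\notin\mathrm{Pa}(C)$, and both gaps equal $1/2$. The selection probability given the features is $(1+AZ)/4$, so (5) would give the gaps $2/5$ and $4/7$.

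**Gaps of either sign.** Put $L(\boldsymbol a)=r^-(s_1,\boldsymbol a)-r^+(s_0,\boldsymbol a)$.

**Proposition 3.4.** *For the query $\operatorname{avg}_{\boldsymbol a}|d_P(\boldsymbol a)|$, with no sign convention,*

$$\mathrm{CLB}=\operatorname{avg}_{\boldsymbol a}\max\{0,L(\boldsymbol a),-R(\boldsymbol a)\},\qquad\mathrm{CUB}=\operatorname{avg}_{\boldsymbol a}\max\{R(\boldsymbol a),-L(\boldsymbol a)\}.$$

*Proof.* Neither (2) nor the construction of $P_\varepsilon$ uses the convention. By (2), $d_P(\boldsymbol a)\in[L(\boldsymbol a),R(\boldsymbol a)]$. Swapping maximum and minimum in the choice of $t_b$ gives $\Omega^*$ the gaps $L(\boldsymbol a)$. Randomizing between the two choices, with a probability depending on $\boldsymbol a$, gives it any prescribed gaps in these intervals. The formulas are the averages of the least and greatest absolute values on the intervals. ∎

## 4 When Selection Bias Causes Unfairness

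This section is independent of Section 3. Here all domains are finite and all distributions are strictly positive. Let $h_\Delta$ be the Bayes classifier of the biased data, so that $h_\Delta(\boldsymbol x)=1$ iff $\Delta(Y=1\mid\boldsymbol x)\ge1/2$. Call a feature outside $\boldsymbol A$ *exposed* if it is $S$ or is $d$-connected to $S$ given $\boldsymbol A$.

The criterion in Section 4 of [1] says that learning from the biased data is unfair iff learning from the unbiased data is unfair, or both of the following hold:

- **C1.** $Y$ is a parent of $C$.
- **C2.** Some exposed feature is a parent of $C$.

For a fixed faithful distribution, both directions can fail.

**Example 4.1.** Let $S$ be a fair bit and the only feature, and let $\boldsymbol A=\emptyset$.

(a) Take $S\to C\leftarrow Y$ with $\Omega(Y=1)=9/10$. Select with probability $1/2$ if $(S,Y)=(s_1,1)$, and $1/4$ otherwise. Then C1 and C2 hold, yet $h_\Delta\equiv1$ is fair.

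(b) Take $S\to Y\to C$, where the odds of $Y=1$ are $1/4$ for $s_0$ and $2/3$ for $s_1$. The unbiased Bayes classifier is constant, and C2 fails. Selecting with probability $1/4+Y/2$ triples both odds, so $h_\Delta$ accepts exactly the group $s_1$.

The criterion is true for diagrams, with the existential quantifier used by Ashurst et al. [3].

**Definition 4.2 (Unfair diagram).** The diagram $\mathcal G$ is *unfair* if, for some $\Omega$ faithful to it, $h_\Delta$ violates conditional statistical parity on $\Omega$. The diagram $G$ is *unfair* if this holds when $C$ is added as an isolated node.

We use Meek's theorem [4, Theorem 7]: for a directed acyclic graph with binary variables, the conditional probability tables that give unfaithful distributions have Lebesgue measure zero.

**Proposition 4.3.** *$\mathcal G$ is unfair iff $G$ is unfair or both C1 and C2 hold.*

*Proof.* A *family* is a node together with its parents. The families of $\mathcal G$ are those of $G$ and that of $C$. It therefore suffices to show that a data collection diagram is unfair iff some family contains both $Y$ and an exposed feature.

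Suppose no family does. In the odds $\Omega(\boldsymbol x,Y=1,C=1)/\Omega(\boldsymbol x,Y=0,C=1)$, all factors not involving $Y$ cancel. So $h_\Delta$ depends only on features that are in $\boldsymbol A$ or are $d$-separated from $S$ given $\boldsymbol A$. The latter are jointly independent of $S$ given $\boldsymbol A$, so parity holds.

Conversely, suppose the family of $V$ contains $Y$ and an exposed feature $X$. If $V\notin\{X,Y,C\}\cup\boldsymbol A$, then $V$ is exposed too. To see this, extend an open path from $S$ to $X$ by the edge $X\to V$, or stop at $V$ if the path already meets it. Replacing $X$ by $V$ in that case, we may assume $V\in\{X,Y,C\}\cup\boldsymbol A$.

Make all variables binary and all factors uniform, except that of $V$. Choose this factor so that the variables in the set $\{V,X,Y\}$ have even sum with probability $3/4$. Then every value $\Delta(Y=1\mid\boldsymbol x)$ is $1/4$ or $3/4$. For each fixed $\boldsymbol a$, the classifier $h_\Delta$ equals $X$ or $1-X$.

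Small perturbations of the tables leave $h_\Delta$ unchanged, and by Meek's theorem one of them is faithful. Under it, $X$ is dependent on $S$ given $\boldsymbol A$. Hence so is $h_\Delta$. ∎

## 5 Related Work

The CRA problem, the five formulas and conditions C1–C2 are due to Zhu et al. [1]. The adjustment identity behind (4) appears in Bareinboim, Tian and Pearl [2]. For the inequality without external data, taken alone, our averaging step is the one in [1]. The simplification lies in proving the whole family of formulas by that step, and its tightness by one mixture.

The Fréchet step that we avoid is also invalid as written in [1]. It enlarges $\Omega(\boldsymbol u\mid s,\boldsymbol a)$ to $\Omega(\boldsymbol u'\mid s,\boldsymbol a)$ in a subtracted term as well as an added one. Take $\boldsymbol A=\boldsymbol U'=\emptyset$, $\boldsymbol U=\{Z\}$ and $h=Z$, where the bit $Z$ has mean $3/4$ in $s_1$ and $1/4$ in $s_0$. The step then reads $1/2\le0$. Theorem 3.2 shows that the resulting bound is nevertheless correct.

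Bounding a quantity by the extreme ways of filling in unobserved records is a standard idea of partial identification, as in Manski [5]. Aronow and Lee [6] optimize over bounded selection probabilities. Cortes-Gomez et al. [7] optimize over density ratios constrained by external statistics, and Theorem 3.2 can be viewed as an explicitly solvable problem of that kind. That the worst mixture of subpopulations is the worst single one also underlies group distributionally robust optimization [8].

Ashurst et al. [3] characterize the diagrams in which optimal predictors can introduce disparity, through a requisite feature $d$-connected to the sensitive attribute. Proposition 4.3 is an analogue with selection and admissible attributes. Parity constructions like ours are standard in completeness proofs for graphical criteria.

## 6 Conclusions

The closed forms for CRA rest on two facts. Selection preserves the acceptance rate of each cell, and unselected records can make any cell dominate its block. The first gives the bounds for every diagram. The second shows that a better bound needs information beyond the assumed independence and the external statistics.
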